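# Sharp Identification and Finite-Sample Inference in Duration Models with Endogenous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what right-censored data reveal about the regression parameters of a transformation model when the transformation function, the error distribution, and the censoring mechanism are all unknown. Sakaguchi (2021) bounds the parameters by comparing pairs of observations. We construct conditional moment inequalities of every order $m\ge2$, free of nuisance parameters, and prove that together they characterize the sharp identified set. The characterization holds up to a closure in general, and exactly for durations recorded on a finite grid under mild conditions on the covariates. In all nine numerical designs for which Sakaguchi reports an interval, the sharp set is a single point. We also construct a confidence set that is valid in finite samples and consistent against every value outside our set, and we show that deciding membership in the sharp set is NP-hard.

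**Keywords:** Partial identification, sharp identified set, transformation models, endogenous censoring, rank inequalities.

## 1 Introduction

People who leave a panel survey or a clinical study early often differ from those who stay in ways that the researcher cannot observe. Censoring is then endogenous, and methods that treat it as independent can be misleading. It is therefore useful to know exactly what duration data reveal when nothing is assumed about censoring.

We study this question in the transformation model
$$Y^*=\Lambda(X'\beta_0+U),\tag{1.1}$$
where $Y^*$ is a duration, $X\in\mathbb R^k$ with $k\ge2$, $\Lambda$ is an unknown nondecreasing function, and $U$ is independent of $X$ with unknown distribution. The accelerated failure time and mixed proportional hazard (MPH) models are special cases.

The closest work is Sakaguchi (2021).[^1] His Theorem 2.1 uses the rank property of Han (1987) to place $\beta_0$ in a set $B_I$ defined by pairwise comparisons. He notes that $B_I$ need not be sharp and that inference based on the sharp set is difficult. He also notes that the sharp set had not been derived without full-support, full-rank, and continuity conditions. Under those conditions he proposes a description of it by measurable selections. Section 4.2 shows that this description is itself only an outer bound.

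Our main result closes this gap. Given a candidate $\beta$, the data on $m$ individuals allow only certain rankings of their errors, and the true ranking is uniformly distributed. This gives finitely many conditional moment inequalities for each $m$, with Sakaguchi's as the case $m=2$. We prove that $\beta$ satisfies all of them if and only if models with coefficient $\beta$ can reproduce the observed distribution arbitrarily well. No support, rank, or continuity condition is needed. The gain can be as large as possible: $B_I$ can be the whole parameter space while our set is a point.

The inequalities also give a confidence set with finite-sample coverage. It detects violations of the model of order $n^{-1/2}$, up to logarithms. By comparison, Sakaguchi's extension of Andrews and Shi (2013) has asymptotic coverage and is consistent against values outside $B_I$. Sharpness has a computational cost, which we show to be unavoidable unless P = NP. We therefore also give a convex bound inside $B_I$, which can be computed by linear programming when the data are discrete.

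Other work on unrestricted censoring uses different models. Khan and Tamer (2009) and Khan, Ponomareva, and Tamer (2011) study linear regression models, and Szydłowski (2019) obtains the sharp set in a parametric MPH model. Willems, Beyhum, and Van Keilegom (2025) combine the bounds of Peterson (1976) with a known link function. Shih, Lo, and Wilke (2026) allow an unknown link, but exclude the covariates of interest from the censoring distribution and the copula.

Several of our tools are borrowed. The use of Artstein's (1983) theorem in identification follows Beresteanu, Molchanov, and Molinari (2011) and Galichon and Henry (2011). Navascués and Wolfe (2020) use a convergent hierarchy built from independent copies for causal graphs. Closures of identified sets appear in Schennach (2014) and in Li (2026), who studies when they are statistically indistinguishable from the identified set. Our test minimizes a distance from independence, as in Brown and Wegkamp (2002). Its calibration is in the spirit of Rosen and Ura (2025) and of Li and Henry (2022), whose procedure requires a parametric model.

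Section 2 contains the identification results, Section 3 the inference method, and Section 4 two examples. Section 5 concludes. Proofs are in the appendices.

[^1]: Numbered references to that paper, and our comments on it, concern the arXiv version of July 2021.

## 2 Model and Identification

Section 2.1 sets up the problem and Section 2.2 states the main theorem. Section 2.3 gives the convex bound and a point identification result. Section 2.4 treats computation.

### 2.1 Model

We observe $W=(Y_0,D,X)$, where $Y_0=\min\{Y^*,C\}$, $D=I[Y^*\le C]$, and $C$ is a censoring time. Let $P$ be the distribution of $W$. Durations may be measured on the log scale, so we treat them as real valued. The parameter space is $B=\{-1,1\}\times\mathbb R^{k-1}$. We maintain Sakaguchi's first three assumptions.

**Assumption 2.1.** $\Lambda:\mathbb R\to\mathbb R$ is nondecreasing and nonconstant.

**Assumption 2.2.** The vectors $(X_i,U_i,C_i)$ are i.i.d., and (1.1) holds with $\beta_0\in B$.

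**Assumption 2.3.** $U$ and $X$ are independent.

An observation tells us that $Y^*\in\mathcal Y$, where $\mathcal Y=\{Y_0\}$ if $D=1$ and $\mathcal Y=(Y_0,\infty)$ if $D=0$. With $Y_1=\sup\mathcal Y$, Sakaguchi's set is
$$B_I=\Big\{\beta\in B:\ x_i'\beta\ge x_j'\beta\ \Rightarrow\ P(Y_{1i}\ge Y_{0j}\mid x_i,x_j)\ge\tfrac12\ \text{ for a.e. }(x_i,x_j)\Big\}.$$

Let $\mathcal P(\beta)$ be the set of distributions of $W$ that the model can generate with coefficient $\beta$ and the true distribution $P_X$ of $X$. Let
$$d(P,Q)=\sup\big|(P-Q)(X\in H,\ Y_0\in J,\ D=\delta)\big|,$$
with the supremum over Borel sets $H$, intervals $J$, and $\delta\in\{0,1\}$. The sharp identified set and its closed version are
$$B_0=\{\beta\in B:P\in\mathcal P(\beta)\},\qquad \bar B_0=\Big\{\beta\in B:\inf_{Q\in\mathcal P(\beta)}d(P,Q)=0\Big\}.$$
The closure here is taken in the space of distributions.

Throughout, intervals may be degenerate or unbounded, and a *box* is a product of $k$ intervals. The symbol $c_k$ denotes constants that depend only on $k$, and
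$$\rho_m=(\log m)^{3/2}/\sqrt m .$$

### 2.2 Identification of the Regression Parameters

Take $m\ge2$ observations. Write $i\prec j$ if every point of $\mathcal Y_i$ lies strictly below every point of $\mathcal Y_j$, so that the data prove $Y_i^*<Y_j^*$. Let $S_m$ be the set of permutations of $\{1,\dots,m\}$. Call $\pi\in S_m$ *admissible* at $\beta$ if some $u\in\mathbb R^m$ satisfies, for all $i,j$,
$$\pi(i)<\pi(j)\Rightarrow u_i<u_j,\qquad\quad i\prec j\Rightarrow X_i'\beta+u_i<X_j'\beta+u_j.\tag{2.1}$$
These are difference constraints, so a shortest-path algorithm decides admissibility. Let $\Pi_m(\beta)$ be the set of admissible permutations. It is nonempty because $\prec$ is a strict partial order.

At $\beta_0$, the ranking of $U_1,\dots,U_m$ is admissible, and it is uniform on $S_m$ given the covariates. This suggests the inequalities
$$P\big(\Pi_m(\beta)\cap A\neq\emptyset\mid X_1,\dots,X_m\big)\ \ge\ \frac{|A|}{m!}\quad\text{a.s., for all }A\subseteq S_m.\tag{2.2}$$
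They involve neither $\Lambda$ nor the distribution $F_U$ of $U$. Their sample analogs are U-statistics of order $m$. Define
$$B^{(m)}=\{\beta\in B:\text{(2.2) holds}\},\qquad B^{(\infty)}=\bigcap_{m\ge2}B^{(m)}.$$

For instance, if $x_1'\beta\ge\dots\ge x_m'\beta$, then (2.2) requires $P(1\prec2\prec\dots\prec m\mid x_1,\dots,x_m)\le1/m!$. Suppose that three covariate groups are seen to fail in three successive periods, each with probability $0.7$, and are otherwise censored at the outset. Pairs exclude nothing, because $0.7^2<1/2$. Triples exclude the reversed ordering of the indices, because $0.7^3>1/6$.

To measure how far a candidate is from fitting the data, let $p_{\Lambda,F}(J\mid z)=F\{u:\Lambda(z+u)\in J\}$ and
$$\Delta(\beta,P)=\inf_{\Lambda,F}\ \sup_{H,J}\ E_P\Big[I[X\in H]\big(I[\mathcal Y\subseteq J]-p_{\Lambda,F}(J\mid X'\beta)\big)\Big].\tag{2.3}$$
The infimum is over nondecreasing $\Lambda$ and probability measures $F$ on $\mathbb R$. The supremum is over boxes $H$ and intervals $J$. Thus $\Delta\ge0$ is the probability mass that the data force into some set $H\times J$ and that even the best-fitting model fails to put there.

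**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold.*

*(a) $\beta_0\in B_0\subseteq B^{(\infty)}\subseteq\dots\subseteq B^{(3)}\subseteq B^{(2)}\subseteq B_I$.*

*(b) $B^{(\infty)}=\bar B_0=\{\beta\in B:\Delta(\beta,P)=0\}$. Moreover, $\Delta(\beta,P)\le c_k\rho_m$ for every $\beta\in B^{(m)}$.*

*(c) Suppose that $Y_0$ has finite support, and that $X'\beta$ is bounded and either atomless or finitely supported. Then $\beta\in B^{(\infty)}$ if and only if $\beta\in B_0$.*

*(d) Let $\beta\in B^{(\infty)}$ and $n\ge1$. Let $CS$ be a confidence set with $Q^n(\beta\in CS)\ge1-\alpha$ for all $Q\in\mathcal P(\beta)$. Suppose either that $CS$ uses the durations only through their ranks, or that the conditional distributions of $Y_0$ given $X$ have densities with respect to a common $\sigma$-finite measure. Then $P^n(\beta\in CS)\ge1-\alpha$.*

By part (c), $B^{(\infty)}=B_0$ for durations on a finite grid if $X$ has finite support. The same holds if $X$ is bounded and its first component is continuously distributed given the others. Part (d) covers continuous, discrete, and mixed durations. It says that no valid test has power against any point of $B^{(\infty)}$, at any sample size.

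**Remark 2.1.** The closure in (b) cannot be removed. Let $X=(X_{(1)},X_{(2)})$, where $X_{(1)}\sim N(0,1)$, $X_{(2)}\sim\text{Bernoulli}(1/2)$, and $U\sim N(0,1)$ are independent. Let $Y^*=X_{(1)}+X_{(2)}+U$ and $C=X_{(1)}+U$.

Then $(1,0)\notin B_0$. Under that coefficient $Y^*$ would be independent of $X_{(2)}$, as $Y_0$ is, yet $Y^*=Y_0$ in one group and $Y^*>Y_0$ in the other. However, the models $Y^*=X_{(1)}+U$, $C=Y^*-\varepsilon X_{(2)}$ generate distributions that converge to $P$ in total variation as $\varepsilon\downarrow0$. Hence no valid system of weak inequalities in bounded moments can exclude $(1,0)$.

### 2.3 A Convex Bound and Point Identification

Some of the information in $B^{(\infty)}$ is available in closed form. Let $B_C$ be the set of $\beta\in B$ with the following property. For all $r\ge1$, all $x_s,\tilde x_s$ outside a $P_X$-null set, and all rational $y_1,\dots,y_r$ with $y_{r+1}=y_1$,
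$$P(Y_1\le y_{s+1}\mid x_s)>P(Y_0\le y_s\mid\tilde x_s)\ \text{ for }s=1,\dots,r\quad\Rightarrow\quad\sum_{s=1}^r(x_s-\tilde x_s)'\beta<0.\tag{2.4}$$
Summing around a cycle eliminates the unknown function, as in Scott (1964) and Shi, Shum, and Song (2018).

The restrictions are linear in $\beta$, so $B_C$ is convex for each sign of the first coefficient. Suppose that $X$ and $Y_0$ have finite support. Then (2.4) is the usual cycle criterion for solving, in unknowns $t(y)$ indexed by the support of $Y_0$, the linear system
$$t(\bar y)-t(y)>(x-\tilde x)'\beta\quad\text{whenever}\quad P(Y_1\le\bar y\mid x)>P(Y_0\le y\mid\tilde x).$$
In this case $B_C$ can be computed by linear programming.

The next assumption says that, for enough covariate values, censoring is rarer than failure at very short durations.

**Assumption 2.4.** (i) $\Lambda$ is continuous and strictly increasing, $F_U>0$ on $\mathbb R$, and $\liminf_{u\to-\infty}F_U(u+\eta)/F_U(u)>1$ for every $\eta>0$.

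(ii) There is a set $\mathcal X_0$ with $P_X(\mathcal X_0\setminus\mathcal H)>0$ for every affine hyperplane $\mathcal H$, such that for each $x\in\mathcal X_0$,
$$P(Y_0\le y,D=0\mid x)=o\big(P(Y^*\le y\mid x)\big)\quad\text{as }y\downarrow\inf\Lambda.$$

The tail condition in (i) holds for normal and logistic errors, and for MPH models whose frailty has finite mean. The covariates may all be binary.

**Theorem 2.2.** *Under Assumptions 2.1–2.3, $B^{(\infty)}\subseteq B_C\subseteq B_I$. If Assumption 2.4 also holds, then $B_0=B^{(\infty)}=B_C=\{\beta_0\}$.*

Identification from short durations is familiar from Heckman and Honoré (1989) and Abbring and van den Berg (2003), who model the competing risk. Here Assumption 2.4 describes only the process that generated the data. The researcher does not impose it, and rival models need not satisfy it.

**Remark 2.2.** No finite order is sharp in general. If $X$ has finite support, there are finitely many systems (2.1) of order $m$. Each one that is solvable at $\beta_0$ remains solvable nearby, because the inequalities are strict. Thus every $B^{(m)}$ contains a neighborhood of $\beta_0$, even when $B^{(\infty)}=\{\beta_0\}$.

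### 2.4 Computational Difficulty of the Sharp Identified Set

Sakaguchi (2021, Remark 2.1) argues informally that the sharp set is hard to compute. The following theorem makes this precise, even for approximate computation.

**Theorem 2.3.** *Let $k=2$ and $\beta=(1,0)$. The input is an integer $M$ written in unary and a finitely supported $P$, with rational support points and probabilities, generated under Assumptions 2.1–2.3. It is NP-hard to distinguish the case $\beta\in B_0$ from the case $\Delta(\beta,P)\ge1/M$.*

Unless P = NP, therefore, no description of $B_0$ or $\bar B_0$ can be checked in polynomial time.

## 3 Inference

We invert a test that asks whether some admissible ranking of the errors looks independent of the covariates.

### 3.1 Test Statistic and Critical Value

For $m$ observations and $\pi\in S_m$, define
$$K(\pi,\beta)=\max_{H,g}\left|\frac1m\sum_{i=1}^mI[X_i\in H]\left(I[\pi(i)\le g(X_i'\beta)]-\frac{g(X_i'\beta)}m\right)\right|.\tag{3.1}$$
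Here $H$ ranges over boxes and $g$ over nonincreasing functions from $\mathbb R$ to $\{0,\dots,m\}$.

Choose $2\le m\le n$ and form $N=\lfloor n/m\rfloor$ disjoint blocks of $m$ consecutive observations. Let $K_\ell$ and $\Pi_{m,\ell}$ refer to block $\ell$. The test statistic is
$$T_n(\beta)=\frac1N\sum_{\ell=1}^N\ \min_{\pi\in\Pi_{m,\ell}(\beta)}K_\ell(\pi,\beta).$$
Let $\hat c_n(\beta)$ be the $1-\alpha$ quantile, given the covariates, of $N^{-1}\sum_\ell K_\ell(\pi_\ell,\beta)$ for independent uniform permutations $\pi_\ell$. The confidence set is
$$\widehat{CS}_n=\{\beta\in B:T_n(\beta)\le\hat c_n(\beta)\}.$$

### 3.2 Finite-Sample Size and Power Properties

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold, $2\le m\le n$, and $0<\alpha<1$.*

*(a) For every $\beta\in B^{(m)}$, and in particular for $\beta_0$,*
$$P(\beta\in\widehat{CS}_n\mid X_1,\dots,X_n)\ge1-\alpha\quad\text{a.s.}$$

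*(b) With $E^*$ denoting outer expectation and $\sup\emptyset=0$,*
$$E^*\Big[\sup_{\beta\in\widehat{CS}_n}\Delta(\beta,P)\Big]\le\frac{c_k\rho_m}{\alpha}.$$
*Consequently, if $m\to\infty$, then $P(\beta\in\widehat{CS}_n)\to0$ for every $\beta\notin\bar B_0$.*

Under the density condition of Theorem 2.1(d), this test is consistent against every alternative against which any valid test has power.

The choice $m=n$ involves no tuning and gives the rate $(\log n)^{3/2}/\sqrt n$, but it requires a combinatorial search. If $m$ is instead the largest integer with $m!\le n$, the test remains consistent and runs in polynomial time for fixed $k$. Indeed, (3.1) involves at most $(m+1)^{2k}4^m$ distinct choices of $(H,g)$, and $\hat c_n$ can be found by convolution because $m^2K$ is an integer.

Some such trade-off is necessary. Suppose that, for some $\gamma>0$ and all large $n$, a polynomial-time test had size at most $1/4$ and power at least $3/4$ whenever $\Delta\ge n^{-\gamma}$. Applying it to simulated draws from the distributions in Theorem 2.3 would give NP $\subseteq$ BPP.

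## 4 Examples

Both examples are solved analytically.

### 4.1 The Numerical Designs of Sakaguchi (2021)

Let $V_1,V_2,V_3$ be independent unit exponentials, independent of $X$, and let $\gamma(x)=-0.5+0.5x_{(1)}-x_{(2)}$. The designs are
$$Y^*=e^{0.5X_{(1)}+1.5X_{(2)}}V_1V_2,\qquad C=e^{\alpha_0}V_1^{\gamma(X)}V_3.$$
Here $X_{(2)}\in\{0,1\}$, and $X_{(1)}$ ranges over one of three grids in $[-5,5]$. After normalization, $\beta_0=(1,3)$, $\Lambda(t)=e^{t/2}$, and $U=2\log(V_1V_2)$.

Splitting the following integral at $s$ and $1$ shows that, as $s\downarrow0$,
$$P(V_1V_2\le s)=\int_0^\infty(1-e^{-s/v})e^{-v}\,dv=s\log(1/s)+O(s).$$
Hence $F_U(u+\eta)/F_U(u)\to e^{\eta/2}$, and $P(Y^*\le y\mid x)$ has exact order $y\log(1/y)$. If $x_{(1)}<3$, then $\gamma(x)<1$ and
$$P(C\le y\mid x)\le ye^{-\alpha_0}E\big[V_1^{-\gamma(x)}\big]=O(y).$$
Each grid has at least two points below $3$, so Assumption 2.4 holds. Theorem 2.2 gives the last column of Table 1.

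**Table 1.** Bounds on the second coefficient. The values for $B_I$ are from Sakaguchi (2021, Table 1).

| Design | $B_I$, grid (i) | $B_I$, grid (ii) | $B_I$, grid (iii) | Sharp set, every grid |
|---|---|---|---|---|
| $\alpha_0=\infty$ | [2.51, 3.49] | [2.51, 3.49] | [2.81, 3.19] | $\{3\}$ |
| $\alpha_0=3$ | [2.00, 4.00] | [2.00, 3.49] | [2.21, 3.49] | $\{3\}$ |
| $\alpha_0=1.6$ | [1.50, 5.00] | [1.50, 3.99] | [1.80, 3.79] | $\{3\}$ |

These are population sets. Because the argument uses very short durations, it does not promise narrow intervals in small samples.

### 4.2 The Description by Measurable Selections

Take $(X,U)$ as in Remark 2.1, with $Y^*=X_{(1)}+U$ and $C=X_{(1)}+c$. Assumption 2.4 holds, so $B_0=\{(1,0)\}$ for every $c$. If $c\le0$, then $P(Y_1=\infty\mid x)\ge1/2$ for all $x$, and hence $B_I=B$.

This design satisfies the full-support, full-rank, and continuity conditions under which Sakaguchi (2021, equation (2.4)) describes the sharp set. That description admits $\beta$ if there are selections $Y_x\in\mathcal Y$, given $X=x$, whose independent draws satisfy
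$$x'\beta\ge\tilde x'\beta\iff P(Y_x\ge\tilde Y_{\tilde x})\ge1/2.\tag{4.1}$$

Take $Y_x=x_{(1)}+\epsilon_{x_{(2)}}$, where $\epsilon_0=U$ and $\epsilon_1=U+I[U>c]$. These are selections. Each difference $\epsilon_i-\tilde\epsilon_j$ has an everywhere positive density and median $b(i-j)$, where $b>0$ is the median of $\epsilon_1-\tilde\epsilon_0$. Thus (4.1) holds at $\beta=(1,b)\notin B_0$. Selections that satisfy the pairwise rank property need not come from any transformation model with that coefficient.

## 5 Concluding Remarks

Rankings of arbitrarily many observations exhaust the testable content of the censored transformation model for its regression parameters. Rankings of any fixed number do not. The same inequalities yield finite-sample confidence sets. We have not derived sharp bounds on $\Lambda$ or $F_U$, and we have not examined the test by simulation. Whether the logarithmic factor in our rate can be removed also remains open.

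# Appendix

Appendix A proves Theorem 2.1, Appendix B proves Theorems 2.2 and 2.3, and Appendix C proves Theorem 3.1. We write $Z=X'\beta$ and $z=x'\beta$.

## A Proof of Theorem 2.1

Lemmas A.1 and A.2 show that the rank inequalities force $\Delta$ to be small. Lemmas A.3 and A.4 construct models when $\Delta=0$. The first lemma is a permutation version of classical discrepancy bounds for lower layers in the plane.

**Lemma A.1.** *For any fixed covariates and $\beta$, and $\pi$ uniform on $S_m$, $E[K(\pi,\beta)]\le c_k\rho_m$.*

*Proof.* Label the observations so that $z_1\le\dots\le z_m$. For a box $H$ and $G\subseteq\{1,\dots,m\}^2$, let
$$n_H(G)=\#\{i:x_i\in H,\ (i,\pi(i))\in G\},\qquad \nu_H(G)=n_H(G)-E[n_H(G)].$$
Then $mK$ is the maximum of $|\nu_H(G)|$ over $H$ and the sets $G=\{(i,j):j\le g(z_i)\}$. These sets are closed downward in both coordinates.

Let $\bar l=\lfloor\frac12\log_2m\rfloor$. For $0\le l\le\bar l$, partition $\{1,\dots,m\}$ by the intervals $((a-1)m2^{-l},am2^{-l}]$. Call a product of two parts a *square* of level $l$. There are at most $2m$ squares in all, and boxes pick out at most $(m+1)^{2k}$ subsets of the observations.

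For a square $R$ of level $l$, the count $n_H(R)$ is hypergeometric with mean $\mu\le4m4^{-l}$. Its moment generating function is bounded by that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore gives $P(|\nu_H(R)|>\sqrt{2\mu s}+s)\le2e^{-s}$. Take $s=\log(4m^2(m+1)^{2k})$. With probability at least $1-1/m$,
$$|\nu_H(R)|\le e_l:=3\cdot2^{-l}\sqrt{ms}+s$$
for all $H$, all $l$, and all squares $R$ of level $l$. On this event, any subset $R'$ of a square $R$ of level $\bar l$ satisfies $|\nu_H(R')|\le\max\{n_H(R),E[n_H(R)]\}\le16+e_{\bar l}$.

Say that $G$ *splits* a square if it contains some but not all of its points. A downward closed $G$ splits at most one square on each diagonal of slope one, hence at most $2^{l+1}$ squares of level $l$. A maximal square inside $G$ either has level $0$ or has a split parent. So $G$ is a disjoint union of at most $4\cdot2^l$ squares of each level $l$ and of subsets of at most $2^{\bar l+1}$ squares of level $\bar l$. On the event above,
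$$mK\le\sum_{l=0}^{\bar l}4\cdot2^le_l+2^{\bar l+1}(16+e_{\bar l})\le c_k\sqrt m\,(\log m)^{3/2}.$$
Off the event, $K\le1$. ∎

**Lemma A.2.** *There is a function $R_m\ge0$ of $W_1,\dots,W_m$ with $E[R_m]\le c_k/\sqrt m$ such that, for all $\beta$ and all $\pi\in\Pi_m(\beta)$,*
$$\Delta(\beta,P)\le2K(\pi,\beta)+2R_m.$$

*Proof.* Let $P_m$ be the empirical distribution. Let $R_m$ be the measurable envelope of the supremum of $|P_m-P|$ over the events $\{X\in H,\mathcal Y\subseteq J\}$ and $\{X\in H,X'b\in J\}$, for boxes $H$, intervals $J$, and $b\in\mathbb R^k$.

Each event is a Boolean combination of half-spaces in $W$, whose number depends only on $k$. The events thus form a VC class, and $E[R_m]\le c_k/\sqrt m$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The function $p_{\Lambda,F}(J\mid z)=\int I[z\in\Lambda^{-1}(J)-u]\,dF(u)$ is a mixture of indicators of intervals. Hence $\Delta(\beta,P)\le\Delta(\beta,P_m)+2R_m$.

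It remains to show that $\Delta(\beta,P_m)\le2K(\pi,\beta)$. Let $u$ solve (2.1), put $t_i=Z_i+u_i$, and let $F$ be the empirical distribution of the $u_i$. Choose $\eta>0$ smaller than every positive difference among the $Y_{0i}$, and put $y_i=Y_{0i}+\eta(1-D_i)$. Define $\Lambda(t)=\max\{y_i:t_i\le t\}$, with value $\min_iy_i$ when this set is empty.

If $D_j=0$, then $\Lambda(t_j)\ge y_j>Y_{0j}$. If $D_j=1$, then $y_i>y_j$ implies $j\prec i$ and so $t_i>t_j$, which gives $\Lambda(t_j)=Y_{0j}$. Thus $\Lambda(t_j)\in\mathcal Y_j$ for all $j$.

For an interval $J$, write $\Lambda^{-1}(J)=M_2\setminus M_1$, where $M_1\subseteq M_2$ are lower half-lines, possibly empty or equal to $\mathbb R$. The functions $g_a(z)=\#\{j:z+u_j\in M_a\}$ are nonincreasing, and $t_i\in M_a$ if and only if $\pi(i)\le g_a(Z_i)$. Therefore
$$I[\mathcal Y_i\subseteq J]-p_{\Lambda,F}(J\mid Z_i)\le\sum_{a=1}^2(-1)^a\Big(I[\pi(i)\le g_a(Z_i)]-\frac{g_a(Z_i)}m\Big).$$
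Multiplying by $I[X_i\in H]$ and averaging gives the bound $2K(\pi,\beta)$. ∎

Let $\mathbb D$ consist of the rationals and the atoms of $Y_0$. Let $\mathcal J$ be the countable family of intervals with endpoints in $\mathbb D\cup\{\pm\infty\}$.

**Lemma A.3.** *If $\Delta(\beta,P)=0$, there are pairs $(\Lambda_r,F_r)$ such that $p(J\mid z)=\lim_rp_{\Lambda_r,F_r}(J\mid z)$ exists for all $J\in\mathcal J$ and $z\in\mathbb R$. For all $x$ outside a null set,*
$$P(\mathcal Y\subseteq J\mid x)\le p(J\mid x'\beta)\quad\text{for all }J\in\mathcal J.\tag{A.1}$$

*Proof.* Take a minimizing sequence in (2.3). Each $p_{\Lambda_r,F_r}(J\mid\cdot)$ is a difference of two monotone functions with values in $[0,1]$. Helly's selection theorem and a diagonal argument give a subsequence that converges at every $z$, for every $J\in\mathcal J$.

By dominated convergence, $E[I[X\in H](I[\mathcal Y\subseteq J]-p(J\mid Z))]\le0$ for all boxes $H$. By the monotone class theorem this extends to all Borel $H$. Since $\mathcal J$ is countable, (A.1) follows. ∎

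A *grid* is a nonempty finite subset of $\mathbb D$. Its *cells* $J_1<\dots<J_L$ are its points and the open intervals that make up its complement. Let $\kappa_r(t)$ be the index of the cell containing $\Lambda_r(t)$.

**Lemma A.4.** *Let $\Delta(\beta,P)=0$ and fix a grid. For any nondecreasing $\kappa:\mathbb R\to\{1,\dots,L\}$ and any $F$, one can construct $\tilde U\sim F$ jointly with $W$, and independent of $X$, so that*
$$P\big(J_{\kappa(Z+\tilde U)}\cap\mathcal Y=\emptyset\big)\le E\sum_{j=1}^L\big|F\{u:\kappa(Z+u)=j\}-p(J_j\mid Z)\big|.\tag{A.2}$$
*The right side can be made arbitrarily small with $\kappa$ nonconstant.*

*Proof.* We use the finite case of Artstein's (1983) theorem. Let $\mathcal N$ be a random nonempty subset of a finite set, and let $p$ be a probability on that set. If $P(\mathcal N\subseteq A)\le p(A)$ for every $A$, then $\mathcal N$ can be coupled with $\xi\sim p$ so that $\xi\in\mathcal N$ a.s.

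Take $\mathcal N=\{j:J_j\cap\mathcal Y\ne\emptyset\}$, which consists of consecutive integers. It lies in $A$ if and only if it lies in one maximal run of consecutive integers in $A$. The cells in a run form an interval in $\mathcal J$. Summing (A.1) over runs gives
$$P(\mathcal N\subseteq A\mid x)\le\sum_{j\in A}p(J_j\mid z).$$
So there is $\xi\in\mathcal N$ with $P(\xi=j\mid X)=p(J_j\mid Z)$. To make the coupling measurable in $x$, choose the element of least Euclidean norm in the polytope of feasible couplings.

Given $X$, couple $\xi$ maximally with a variable $\xi'$ whose probabilities are $F\{u:\kappa(Z+u)=j\}$. Then draw $\tilde U$ from $F$ conditioned on $\{u:\kappa(Z+u)=\xi'\}$. Its distribution given $X$ is $F$, and $P(\xi\ne\xi')$ is at most the right side of (A.2).

With $(\kappa,F)=(\kappa_r,F_r)$, the right side tends to zero. Setting $\kappa=1$ far to the left and $\kappa=L$ far to the right makes $\kappa$ nonconstant at arbitrarily small cost. ∎

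### Proof of part (a)

Let $(W_i,\tilde U_i)$ be i.i.d., with $W_i\sim P$ and $\tilde U_i$ independent of $X_i$. Let $\Omega$ be the event that $i\prec j$ implies $Z_i+\tilde U_i<Z_j+\tilde U_j$ for all $i,j\le m$.

The ranking of the $\tilde U_i$, with ties broken at random, is uniform given the covariates. On $\Omega$ it is admissible, since a small perturbation resolves ties and preserves strict inequalities. Hence
$$P(\Pi_m(\beta)\cap A\ne\emptyset\mid X_1,\dots,X_m)\ge\frac{|A|}{m!}-P(\Omega^c\mid X_1,\dots,X_m).\tag{A.3}$$
If $\beta\in B_0$, use the errors of a model that generates $P$ with coefficient $\beta$. Monotonicity of its transformation gives $P(\Omega)=1$, so $\beta\in B^{(m)}$.

For $A\subseteq S_m$, let $A^+\subseteq S_{m+1}$ consist of the permutations that order the first $m$ observations according to an element of $A$. Then $|A^+|=(m+1)|A|$. If $\Pi_{m+1}(\beta)$ meets $A^+$, then $\Pi_m(\beta)$ meets $A$. Thus $B^{(m+1)}\subseteq B^{(m)}$.

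Finally, let $m=2$ and $z_i\ge z_j$. The ranking $\pi(i)>\pi(j)$ is inadmissible when $i\prec j$, and in particular when $Y_{1i}<Y_{0j}$. So (2.2) gives $P(Y_{1i}\ge Y_{0j}\mid x_i,x_j)\ge1/2$. ∎

### Proof of part (b)

*Step 1: the rate.* Let $\beta\in B^{(m)}$. Given the covariates, apply (2.2) to the sets $A=\{\pi:K(\pi,\beta)\le c\}$. For uniform $\pi^*$ and every $c$, this gives
$$P\Big(\min_{\pi\in\Pi_m(\beta)}K(\pi,\beta)\le c\ \Big|\ X_1,\dots,X_m\Big)\ge P\big(K(\pi^*,\beta)\le c\mid X_1,\dots,X_m\big).\tag{A.4}$$
Taking expectations in Lemma A.2 and using Lemma A.1, we obtain $\Delta(\beta,P)\le c_k\rho_m$. In particular, $\Delta=0$ on $B^{(\infty)}$.

*Step 2: $\Delta=0$ on $\bar B_0$.* Let $Q\in\mathcal P(\beta)$ be generated by $(\Lambda,F)$. Under $Q$, the expectation in (2.3) is nonpositive. The event $\{\mathcal Y\subseteq J\}$ equals $\{D=1,Y_0\in J\}\cup\{D=0,Y_0\in J'\}$ for a possibly empty interval $J'$. Since $P$ and $Q$ share the distribution of $X$, $\Delta(\beta,P)\le2d(P,Q)$.

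*Step 3: $\Delta=0$ implies $\beta\in B^{(\infty)}$.* Take grids indexed by $q$ that increase to $\mathbb D$. For each, Lemma A.4 gives a nonconstant $\kappa$ and $\tilde U$ such that $J_{\kappa(Z+\tilde U)}$ meets $\mathcal Y$ with probability at least $1-1/q$. Call this event *success*.

Let $\omega_q$ be the probability that two independent copies of $Y_0$ lie in the same open cell. Distinct values are eventually separated. Equal values are a.s. atoms, and so are eventually grid points. Hence $\omega_q\to0$. Each open cell has probability at most $\sqrt{\omega_q}$.

Take $m$ independent copies of $(W,\tilde U)$. With probability at least $1-m/q-m^2\omega_q$, all succeed and no two durations share an open cell. On this event, $i\prec j$ implies that every cell meeting $\mathcal Y_j$ lies above the single cell meeting $\mathcal Y_i$. So $\kappa(Z_i+\tilde U_i)<\kappa(Z_j+\tilde U_j)$, and $\Omega$ occurs. The last term of (A.3) thus tends to zero in $L^1$ as $q\to\infty$, which proves (2.2).

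*Step 4: $\Delta=0$ implies $\beta\in\bar B_0$.* Keep the construction of Step 3. Choose $a_j\le b_j$ in each cell $J_j$, with $a_j<b_j$ if the cell is open. Set $\tilde Y^*=b_{\kappa(Z+\tilde U)}$. Set $\tilde C=\tilde Y^*$ if $D=1$, and $\tilde C=a_j$ if $D=0$ and $Y_0\in J_j$.

This model generates some $Q_q\in\mathcal P(\beta)$. On success, the generated observation has the same covariates, censoring indicator, and duration cell as $W$. An interval splits at most two cells, both open. Hence $d(P,Q_q)\le1/q+2\sqrt{\omega_q}\to0$. ∎

### Proof of part (c)

Let $\beta\in B^{(\infty)}$, so that $\Delta=0$, and use the support of $Y_0$ as the grid. A cell that meets $\mathcal Y$ is then contained in $\mathcal Y$.

It suffices to find $\kappa$ and a compactly supported $F$ for which the right side of (A.2) is zero. For then, with any $b_j\in J_j$, we have $\tilde Y^*=b_{\kappa(Z+\tilde U)}\in\mathcal Y$ a.s., and $\tilde C=Y_0$ reproduces $W$. Since $Z+\tilde U$ is bounded, $\kappa$ can be made nonconstant outside its range.

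*Finitely supported $Z$.* Consider the maps $\phi_r(u)=(\kappa_r(z+u))_z$, with $z$ ranging over the support. They take values in a fixed finite set. Along a subsequence, their ranges coincide and the distributions $F_r\circ\phi_r^{-1}$ converge. Fix an index $r_0$ in this subsequence and set $\kappa=\kappa_{r_0}$. Let $F$ put the limiting mass of each value on one point of its preimage under $\phi_{r_0}$.

*Atomless $Z$, with $|Z|<M$.* We may assume that $\kappa_r$ equals $1$ far to the left and $L$ far to the right, since this can be arranged without changing the limits $p(J_j\mid z)$ for $|z|<M$. The thresholds $t_{rj}=\sup\{t:\kappa_r(t)\le j\}$, $j<L$, are then finite. Let $\psi_r(u)$ be the Lebesgue measure of
$$(-\infty,u]\cap\bigcup_{j<L}[t_{rj}-M,\ t_{rj}+M].$$
This function is nondecreasing, takes values in $[0,2LM]$, and has slope one on each interval in the union. For $|z|<M$, the numbers $z+u-t_{rj}$ and $z+\psi_r(u)-\psi_r(t_{rj})$ therefore have the same sign.

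Along a subsequence, $\psi_r(t_{rj})\to t_j$ for each $j$, and $F_r\circ\psi_r^{-1}$ converges weakly to a compactly supported $F$. It follows that
$$\sum_{l\le j}p(J_l\mid z)=F\big((-\infty,t_j-z]\big)$$
for all but countably many $z\in(-M,M)$, hence for almost every value of $Z$. Take $\kappa(t)=1+\#\{j:t>t_j\}$. ∎

### Proof of part (d)

For rank-based sets, use $n$ copies of the construction in Step 4 of part (b). Suppose that all succeed and that no two durations share an open cell. Then the generated and original samples have the same covariates, indicators, and duration ranks. This event has probability tending to one, and the claim follows.

Now assume the density condition. We show that $P^n$ is a total variation limit of mixtures of $Q^n$ over $Q\in\mathcal P(\beta)$. This suffices, since coverage is preserved by mixtures and by such limits.

*Step 1: lowering the censoring times.* Let $G=\{D=0,\ Y_0\notin\mathbb D\}$ and $\Gamma(y)=P(G,\ Y_0\le y)$. The function $\Gamma$ is continuous, so its quantile function $\Gamma^{-1}$ is strictly increasing. On $G$, put $V=\Gamma(Y_0)$. Then $Y_0=\Gamma^{-1}(V)$ a.s., and $(X,V)$ has a density with respect to the product of $P_X$ and Lebesgue measure.

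For $\eta>0$, define on $G$ the variable $Y_0^\eta=\Gamma^{-1}(V-\eta)$ if $V>\eta$, and $Y_0^\eta=Y_0-1$ otherwise. Off $G$, put $Y_0^\eta=Y_0$. Then $Y_0^\eta<Y_0$ on $G$. By continuity of translation in $L^1$, the distribution $P_\eta$ of $(Y_0^\eta,D,X)$ tends to $P$ in total variation as $\eta\downarrow0$. It thus suffices to approximate $P_\eta^n$ for fixed $\eta$.

*Step 2: randomizing the transformation.* Let $\mu=P(Y_0\in\cdot\,,D=1)$. For the $q$th grid, draw $b_j\in J_j$ independently from $\mu$ conditioned on $J_j$, taking any point of $J_j$ if $\mu(J_j)=0$. Given $b=(b_j)$, set $\tilde Y^*=b_{\kappa(Z+\tilde U)}$. Set $\tilde C=\tilde Y^*$ if $D=1$ and $\tilde C=Y_0^\eta$ if $D=0$. This generates $Q_b\in\mathcal P(\beta)$.

Generate $n$ observations with a common $b$. As $q\to\infty$, the following hold with probability tending to one:

- all observations succeed;
- no two original durations share an open cell;
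- for each censored observation, either $Y_0$ is a grid point or $Y_0^\eta$ lies in a lower cell than $Y_0$.

On this event, a censored observation is reported as $(Y_0^\eta,0,X)$. An uncensored observation with $Y_0\in J_j$ is reported as $(b_j,1,X)$, and different observations in open cells use independent $b_j$.

Let $P_{\eta,q}$ be obtained from $P_\eta$ by redrawing each uncensored duration from $\mu$ conditioned on its cell. We have shown that the mixture $E_b[Q_b^n]$ is within $o(1)$ of $P_{\eta,q}^n$ in total variation.

By the density condition, the uncensored part of $P_\eta$ has a density $f(x,y)$ with respect to $P_X\otimes\mu$. The corresponding density of $P_{\eta,q}$ is the average of $f(x,\cdot)$ over the cell of $y$. The cells generate the Borel $\sigma$-field as $q\to\infty$, so martingale convergence gives convergence to $f$ in $L^1$. Hence $P_{\eta,q}\to P_\eta$ in total variation. ∎

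## B Proofs of Theorems 2.2 and 2.3

### Proof of Theorem 2.2

*First inclusion.* Let $\beta\in B^{(\infty)}$. Applying (A.1) to $(-\infty,y]$ and $(y,\infty)$ gives, for rational $y$ and $x$ outside a null set,
$$P(Y_1\le y\mid x)\le p((-\infty,y]\mid z)\le P(Y_0\le y\mid x).$$
Suppose that the premise of (2.4) holds. For a pair $(\tilde\Lambda,F)$ far enough along the sequence in Lemma A.3, the sets $M_s=\tilde\Lambda^{-1}((-\infty,y_s])$ satisfy
$$F(M_{s+1}-x_s'\beta)>F(M_s-\tilde x_s'\beta),\qquad s=1,\dots,r.$$
Lower half-lines are totally ordered by inclusion, so $M_{s+1}\supsetneq M_s+(x_s-\tilde x_s)'\beta$. Going around the cycle gives $M_1\supsetneq M_1+\sum_s(x_s-\tilde x_s)'\beta$. The sum must therefore be negative.

*Second inclusion.* Let $\beta\in B_C$ and $x'\beta\ge\tilde x'\beta$. With $r=1$, (2.4) gives $P(Y_1\le y\mid x)\le P(Y_0\le y\mid\tilde x)$ for rational $y$, and hence for all $y$. So $P(Y_{1i}\ge Y_{0j}\mid x,\tilde x)$ is at least the probability that one of two i.i.d. variables is no smaller than the other. That probability is at least $1/2$.

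*Point identification.* Let $\beta\in B_C$ and $T=\Lambda^{-1}$. Choose affinely independent $x^0,\dots,x^k\in\mathcal X_0$ outside the exceptional null sets. At these points, Assumption 2.4(ii) implies that both $P(Y_1\le y\mid x)$ and $P(Y_0\le y\mid x)$ equal $(1+o(1))F_U(T(y)-x'\beta_0)$ as $T(y)\to-\infty$.

Let $w$ be an integer combination of the vectors $x^j-x^0$ with $w'\beta_0<0$. Write $w=\sum_{s=1}^r(x_s-\tilde x_s)$ with all points in $\{x^0,\dots,x^k\}$. Put $\eta=-w'\beta_0/(2r)$, $\tau_1=0$, and
$$\tau_{s+1}=\tau_s+(x_s-\tilde x_s)'\beta_0+2\eta,$$
so that $\tau_{r+1}=0$. For $h\in\mathbb R$, choose rational $y_1,\dots,y_r$ with $|T(y_s)-\tau_s-h|<\eta/2$, and put $y_{r+1}=y_1$.

With $u_s=T(y_s)-\tilde x_s'\beta_0$, we have $T(y_{s+1})-x_s'\beta_0\ge u_s+\eta$. By Assumption 2.4(i), the premise of (2.4) holds for all sufficiently negative $h$. Hence $w'\beta<0$.

If $\beta$ were not a positive multiple of $\beta_0$, the open cone $\{w:w'\beta_0<0<w'\beta\}$ would be nonempty. It would then contain a point of the full-rank lattice just used, which is a contradiction. The normalization gives $\beta=\beta_0$. ∎

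### Proof of Theorem 2.3

We reduce from FEEDBACK ARC SET, which is NP-complete (Karp, 1972). Given a directed graph and an integer $h$, this problem asks whether deleting at most $h$ arcs leaves the graph acyclic.

Label the vertices $2,\dots,\nu+1$ and the arcs $e=1,\dots,a$, where arc $e$ goes from $v_e$ to $w_e$. We may assume $a\ge1$ and $0\le h\le a$. Put
$$\delta=\frac1{3(a+h)},\qquad\varepsilon=\frac{\delta}{2a+2},\qquad M=\frac{\nu+3+2a}{\varepsilon}.$$
Let $X$ be uniform on the following $\nu+3+2a$ distinct points $x=(z,y)$, each with an attached number $p_x$:

- the points $(j,j)$ for $j=1,\dots,\nu+3$, with $p_x=2/3$;
- the points $(v_e-4e,\ v_e)$ and $(w_e-4e,\ w_e+1)$ for each arc $e$, with $p_x=\delta$.

Given $X=(z,y)$, let $(Y_0,D)=(y,1)$ with probability $p_x$, and $(Y_0,D)=(1/2,0)$ otherwise. This defines $P$, and the construction has polynomial size.

Any latent model with $Y^*\ge1$ and $P(Y^*=y\mid x)\ge p_x$ generates $P$ under suitable censoring. Take $C=Y^*$ on a subevent of $\{Y^*=y\}$ of conditional probability $p_x$, and $C=1/2$ otherwise.

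In particular, $P$ belongs to the model. With $\beta_0=(1,4a+\nu+4)$, a larger $y$ always gives a larger index. So $U=0$ and a suitable step function $\Lambda$ give $Y^*=y$.

*If $h$ deletions suffice, then $(1,0)\in B_0$.* Choose $s_1,\dots,s_{\nu+2}\in(0,1)$ with $s_{v_e}>s_{w_e}$ for each retained arc. Let $\Lambda(t)=1+\#\{j:t>j+s_j\}$.

For each retained arc, give $U$ mass $\delta$ at $4e+s_{v_e}$. For each deleted arc, give it mass $\delta$ at each of $4e$ and $4e+1$. Put the remaining mass, which is at least $2/3$, at zero. We have $\Lambda(j)=j$ for $j=1,\dots,\nu+3$. For retained arcs, $\Lambda(v_e+s_{v_e})=v_e$ and $\Lambda(w_e+s_{v_e})=w_e+1$. Thus $P(\Lambda(z+U)=y)\ge p_x$ at every support point.

*If $\Delta((1,0),P)<1/M$, then $h$ deletions suffice.* Taking $H=\{x\}$ and $J=\{y\}$ in (2.3), we obtain $(\Lambda,F)$ such that the intervals $L_j=\Lambda^{-1}(\{j\})$ satisfy
$$F(L_y-z)>p_x-\varepsilon\quad\text{at every support point }x=(z,y).$$
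Shift $\Lambda$ and $F$ so that zero is a median of $F$. An interval of probability greater than $1/2$ contains every median, so $j\in L_j$ for $j=1,\dots,\nu+3$. Hence $L_j\subseteq(j-1,j+1)$ for $2\le j\le\nu+2$, and $F((-1,1))>2/3-\varepsilon$.

For arc $e$, the sets $L_{v_e}-v_e+4e$ and $L_{w_e+1}-w_e+4e$ each have mass greater than $\delta-\varepsilon$. Both lie in $(4e-1,4e+2)$. These regions are disjoint from one another and from $(-1,1)$.

Delete the arcs whose two sets are disjoint, and let $h'$ be their number. Then
$$\tfrac23-\varepsilon+(a+h')(\delta-\varepsilon)\le1.$$
This gives $(h'-h)\delta\le(2a+1)\varepsilon<\delta$, so $h'\le h$.

For each retained arc, there is $s$ with $\Lambda(v_e+s)=v_e$ and $\Lambda(w_e+s)=w_e+1$. The lower half-lines $M_v=\{s:\Lambda(v+s)\le v\}$ therefore satisfy $M_{v_e}\supsetneq M_{w_e}$. So the retained arcs contain no cycle. ∎

## C Proof of Theorem 3.1

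(a) Given the covariates, the blocks are independent. By (A.4), each summand of $T_n(\beta)$ is stochastically no larger than $K_\ell(\pi_\ell,\beta)$. Stochastic order is preserved by independent sums. Hence $T_n(\beta)\le\hat c_n(\beta)$ with conditional probability at least $1-\alpha$.

(b) Lemma A.1 and Markov's inequality give $\hat c_n(\beta)\le c_k\rho_m/\alpha$ for all $\beta$ and all covariate values. Averaging Lemma A.2 over blocks gives, simultaneously for all $\beta\in\widehat{CS}_n$,
$$\Delta(\beta,P)\le2T_n(\beta)+\frac2N\sum_{\ell=1}^NR_{m,\ell}\le\frac{2c_k\rho_m}{\alpha}+\frac2N\sum_{\ell=1}^NR_{m,\ell}.$$
Taking expectations proves the bound. If $\beta\notin\bar B_0$, then $\Delta(\beta,P)>0$ by Theorem 2.1(b). Markov's inequality then gives
$$P(\beta\in\widehat{CS}_n)\le\frac{c_k\rho_m}{\alpha\,\Delta(\beta,P)}\to0.\qquad∎$$
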